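\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\pr}{\operatorname{\mathsf P}}
\newcommand{\ex}{\operatorname{\mathsf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\td}{{\theta_\dagger}}
\newcommand{\tr}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\leb}{\operatorname{Leb}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf 1}
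\newcommand{\dto}{\rightsquigarrow}
\DeclareMathOperator*{\avg}{avg}

\title{Unrestricted maximum likelihood estimation in definable models:
efficiency at almost every parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proofs of the asymptotic normality of maximum likelihood estimators rest on
dominated derivatives, Lipschitz bounds or higher moments of the score. These
conditions have to be checked model by model, and they typically fail when the
support depends on the parameter. We show that they can be dispensed with, at
almost every parameter, if the density is definable in an o-minimal structure,
as is any density given by a finite formula in algebraic operations,
exponentials, logarithms and the gamma function. If such a density is continuous
in the parameter, with an integrable local envelope and a locally integrable,
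nonsingular Fisher information, then every consistent maximum likelihood
estimator is asymptotically efficient and Wilks' theorem holds, in any dimension
and for any covariate distribution. Under identifiability and Wald's
integrability condition for blocks, the same is true of the maximizer over the
full, noncompact parameter space. The envelope condition cannot be relaxed to
weak integrability. The proof rests on an oscillation inequality for definable
functions that holds away from a set of codimension two.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In applications of likelihood methods, the maximum likelihood estimator (MLE) is
treated as approximately normal, with the inverse Fisher information as
covariance matrix, as soon as that information is finite. The available theorems
ask for more. \citet{Cramer} requires dominated third derivatives of the
log-density. Theorem~5.39 in \citet{vdV} requires a log-density that is Lipschitz
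in the parameter, which rules out a moving support. For a scalar parameter,
conditions on the Fisher information are essentially enough, because the
oscillation of a function on an interval is controlled by the $L_2$ norm of its
derivative \citep{LeCam1970,IH}. In dimension $d\ge2$ this is no longer so, and
the corresponding argument uses moments of order larger than $d$
\citep[Chapters~I and~III]{IH}.

The gap is felt in Extreme Value Theory in particular. The Generalized Extreme
Value (GEV) and Generalized Pareto (GP) families have finite Fisher information
for shapes $\xi>-1/2$, but their supports move, and for $\xi<0$ their scores have
moments only of order less than $1/|\xi|$. After the work of \citet{Smith1985},
a complete proof of asymptotic normality for the GEV family was given by
\citet{BS2017}, through Lipschitz estimates tailored to that family. For
regression models, \citet{BSS} establish consistency on compact parameter sets.
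\citet{RS} treat a Fr\'echet regression model on its full parameter space. They
prove consistency by a specific compactification and a block version of Wald's
theorem, and asymptotic normality by dominating third derivatives, for which the
covariates need a moment generating function. They raise the questions whether
a weaker moment condition suffices and whether families with moving support can
be treated.

The purpose of this paper is to replace such calculations by a single theorem.
The models used in practice share a property that the classical theory does not
exploit: their densities are given by finite formulas. The precise notion is
\emph{definability in an o-minimal structure}. Let $f_\theta$, for $\theta$ in an
open set $\Theta\subseteq\R^d$, be definable densities with respect to an
arbitrary measure $\nu$, continuous in $\theta$, with Fisher information
$\cI_\theta$. Our main result states that if every parameter has a neighborhood
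$U$ with
\[
 \int_U \operatorname{trace}\cI_\theta\,d\theta<\infty
 \qquad\text{and}\qquad
 \int\sup_{\theta\in U}f_\theta\,d\nu<\infty,
\]
then, for Lebesgue-almost every true value $\td$ with nonsingular $\cI_\td$,
every consistent MLE satisfies
\[
 \sqrt n(\hat\theta_n-\td)\dto\operatorname N(0,\cI_\td^{-1}).
\]
No differentiability, common support or higher moment of the score is assumed.
Under identifiability and Wald's integrability condition for blocks, the
conclusion holds for the unrestricted MLE, and no compactification has to be
constructed. The exceptional null set cannot be removed in general, but it is
empty when a group of symmetries acts transitively on $\Theta$. We recall that the
information bound itself applies to arbitrary estimators only at almost every
parameter \citep[Section~8.6]{vdV}.

The main device is deterministic. We show that a continuous definable function
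of $d$ variables behaves like a function of one variable on every cube that
avoids a certain set of dimension at most $d-2$: its oscillation is bounded by
the side of the cube times the mean of its gradient. A set of codimension two has
a $\delta$-neighborhood of volume $O(\delta^2)$, which matches the order of the
squared Hellinger distance. As a consequence, the supremum over the parameter
can be moved inside the integral that defines differentiability in quadratic
mean.

Several ingredients are known. Bounding the oscillation of a planar function
without local extrema goes back to \citet{Lebesgue}; in $\R^d$, the known
extension to functions without local extrema uses gradient moments of order
larger than $d-1$ \citep{Manfredi}. Measuring a tame set through its sections is
the idea behind Vitushkin's variations \citep{YC}. That differentiability in
quadratic mean holds almost everywhere under weak conditions was shown by
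\citet{LeCam1970}. Blocks of observations were introduced into the argument of
\citet{Wald} by \citet{KW} and \citet{Perlman}. Semialgebraic geometry has been
used for likelihood ratio tests within regular models by \citet{Drton}.

Section~\ref{sec:model} introduces the models and the estimator.
Section~\ref{sec:osc} presents the oscillation inequality and its consequence for
root densities. Section~\ref{sec:cons} treats consistency.
Section~\ref{sec:norm} contains the main result, applications to regression
models for extremes, and examples on the role of the conditions.
Section~\ref{sec:concl} concludes, and the proofs are given in the appendices.

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_q$ for the norm
of $L_q(\nu)$. Further, $Q(x,\delta)=x+[-\delta,\delta]^d$, and $\avg_B u$ is the
Lebesgue mean of $u$ over $B$. A dagger marks the true parameter, and $C$ denotes
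a finite constant that may change from line to line.

\section{Definable Models and the Maximum Likelihood Estimator}
\label{sec:model}

\subsection{The Model}

A \emph{structure} on the real field consists of a Boolean algebra of subsets of
$\R^m$ for each $m$, containing the algebraic sets and closed under Cartesian
products and coordinate projections. It is \emph{o-minimal} if its subsets of
$\R$ are the finite unions of points and intervals. Its members, and the functions
whose graphs are members, are called \emph{definable}. We fix one o-minimal
structure throughout.

There is an o-minimal structure in which $\exp$, $\ln$, the gamma function on
$(0,\infty)$ and the normal distribution function are all definable
\citep{Wilkie,vdDS,Speissegger}. So is then every function obtained from these and
from polynomials by finitely many arithmetic operations, compositions and case
distinctions by inequalities.

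Let $\Theta\subseteq\R^d$ be open and definable, let $\cZ\subseteq\R^m$ be
definable, and let $\nu$ be a $\sigma$-finite Borel measure on $\cZ$. For
$\theta\in\Theta$, let $f_\theta:\cZ\to[0,\infty)$ be a probability density with
respect to $\nu$.

\begin{condition}
\label{cond:def}
The function $(\theta,z)\mapsto f_\theta(z)$ is definable, and it is continuous
in $\theta$ for every $z\in\cZ$.
\end{condition}

Nothing is required of $\nu$. In a regression model we take $z=(x,y)$ and
$\nu=P_X\otimes\mu$, and $f_\theta(z)$ is the conditional $\mu$-density of the
response. The covariate distribution $P_X$ may thus be discrete, continuous or
singular, and the MLE is the conditional MLE.

\subsection{The Fisher Information}

Put $s(\theta,z)=\sqrt{f_\theta(z)}$. Let $D$ be the set of pairs $(\theta,z)$ such
that $s(\cdot,z)$ is continuously differentiable near $\theta$. Let
$\nabla s(\theta,z)$ be the gradient in $\theta$ on $D$, and zero elsewhere. A
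definable function is continuously differentiable outside a closed null set.
Hence, by Fubini's theorem, almost every $\theta$ satisfies
\begin{equation}
\label{eq:D}
 (\theta,z)\in D\qquad\text{for $\nu$-almost every }z.
\end{equation}
The score and the Fisher information are
\[
 \dot\ell_\theta(z)=\frac{2\nabla s(\theta,z)}{s(\theta,z)}\ind\{s(\theta,z)>0\},
 \qquad
 \cI_\theta=\int\dot\ell_\theta\dot\ell_\theta^\tr f_\theta\,d\nu
 =4\int\nabla s(\theta,\cdot)\nabla s(\theta,\cdot)^\tr\,d\nu .
\]
The two integrals agree because the gradient of a nonnegative function vanishes at
its zeros. Let $\Theta_*$ be the set of $\theta$ for which \eqref{eq:D} holds and
$\cI_\theta$ is finite and nonsingular.

\begin{condition}
\label{cond:int}
Every point of $\Theta$ has a neighborhood $U$ such that
\[
 \text{\upshape(a)}\quad\int_U\operatorname{trace}\cI_\theta\,d\theta<\infty,
 \qquad\qquad
 \text{\upshape(b)}\quad\int\sup_{\theta\in U}f_\theta\,d\nu<\infty .
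\]
\end{condition}

The two conditions pass from a family of distributions to the regression and
mixture models built on it.

\begin{proposition}[Regressions and mixtures]
\label{prop:stable}
For $j=1,\ldots,q$, let $g_j(\cdot\mid\eta)$, $\eta\in H_j$, be $\mu$-densities
that satisfy Conditions~\ref{cond:def} and~\ref{cond:int}(b) and have locally
bounded Fisher information. Let $P_X$ be a distribution on a compact definable set
$\cX$. Let $\eta_j:\cX\times\Theta\to H_j$ and $\pi_j:\cX\times\Theta\to(0,1]$ be
definable and locally Lipschitz, with $\sum_j\pi_j=1$. Then
\[
 f_\theta(x,y)=\sum_{j=1}^q\pi_j(x,\theta)\,g_j\bigl(y\mid\eta_j(x,\theta)\bigr)
\]
satisfies Conditions~\ref{cond:def} and~\ref{cond:int} with $\nu=P_X\otimes\mu$.
\end{proposition}

Admissible components include the normal, Laplace and Student families, the GEV
and GP families with shape larger than $-1/2$ (the GP threshold being fixed), and
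the three-parameter Weibull and gamma families with shape larger than $2$. All
their parameters may depend on the covariates, and the links may have kinks at
unknown positions.

\subsection{The Estimator}

Let $Z_1,Z_2,\ldots$ be independent with density $f_\td$, and put
\[
 \Lambda_n(\theta)=\sum_{i=1}^n\ln\frac{f_\theta(Z_i)}{f_\td(Z_i)}
 \in[-\infty,\infty),
 \qquad
 \Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\dot\ell_\td(Z_i).
\]
An estimator sequence $\hat\theta_n$ is an \emph{MLE over} $U\subseteq\Theta$ if
$\Lambda_n(\hat\theta_n)\ge\sup_U\Lambda_n-o_{\pr}(1)$. It is an
\emph{unrestricted MLE} if $U=\Theta$.

\section{An Oscillation Inequality for Definable Functions}
\label{sec:osc}

The first result involves no probability. Gradients are taken in the first
argument and exist almost everywhere.

\begin{theorem}[Oscillation inequality]
\label{thm:osc}
Let $u:[0,1]^d\times\cZ\to\R$ be definable, with $u(\cdot,z)$ continuous for
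every $z$. There are a constant $C$ and a definable family of sets
$\Sigma_z\subseteq(0,1)^d$, empty if $d=1$, such that the following hold for all
$z\in\cZ$.
\begin{enumerate}[label=(\roman*)]
\item If $Q(x,d\delta)\subseteq(0,1)^d\setminus\Sigma_z$, then
\[
 \sup_{y,y'\in Q(x,\delta)}|u(y,z)-u(y',z)|
 \le C\delta\avg_{Q(x,d\delta)}\norm{\nabla u(\cdot,z)} .
\]
\item If the cubes $Q(x_i,\delta_i)$ are disjoint, with $x_i\in\Sigma_z$ and
$0<\delta_i\le1$, then $\sum_i\delta_i^{d-2}\le C$.
\end{enumerate}
\end{theorem}

The set $\Sigma_z$ consists of the local extrema of $u(\cdot,z)$ along the
two-dimensional coordinate planes, ties being broken lexicographically. It
contains the thin peaks and ridges that an integral of the gradient cannot
detect. Definability forces its dimension to be at most $d-2$, and part~(ii) is
the quantitative form of this fact. Applied to the root density, the inequality
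yields the following.

\begin{theorem}[Uniform differentiability in quadratic mean]
\label{thm:udqm}
Under Conditions~\ref{cond:def} and~\ref{cond:int}, almost every
$\theta\in\Theta$ satisfies
\begin{equation}
\label{eq:udqm}
 \int\sup_{\norm h\le\delta}
 \bigl|s(\theta+h,z)-s(\theta,z)-h^\tr\nabla s(\theta,z)\bigr|^2\,\nu(dz)
 =o(\delta^2),\qquad\delta\downarrow0 .
\end{equation}
\end{theorem}

With the supremum outside the integral, \eqref{eq:udqm} is ordinary
differentiability in quadratic mean, which describes the likelihood at
deterministic points. With the supremum inside, it also controls the likelihood at
points chosen by the data.

\section{Consistency}
\label{sec:cons}

On a noncompact parameter space, identifiability does not prevent distant
parameters from imitating the true one. Call a sequence in $\Theta$
\emph{escaping} if it eventually leaves every compact subset of $\Theta$, and put
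\[
 \cN_\infty=\{\theta\in\Theta_*:\norm{f_{\theta_j}-f_\theta}_1\to0
 \text{ for some escaping sequence }(\theta_j)\}.
\]
One role of a compactification is to show that $\td\notin\cN_\infty$. In a
definable model this is automatic almost everywhere.

\begin{lemma}[No return from the boundary]
\label{lem:escape}
Under Condition~\ref{cond:def}, the set $\cN_\infty$ is a Lebesgue null set.
\end{lemma}

It remains to control the height of the likelihood. We use the property that
\citet[Lemma~4.4]{RS} establish for the Fr\'echet regression model.

\begin{condition}[Wald's integrability condition for blocks]
\label{cond:wald}
For some $k\ge1$, we have $\ex[\sup_{\theta\in\Theta}\Lambda_k(\theta)]<\infty$.
\end{condition}

The supremum is nonnegative, as $\Lambda_k(\td)=0$, and it is measurable, being a
definable function of the data. We call $\td$ \emph{identifiable} if
$\norm{f_\theta-f_\td}_1>0$ for all $\theta\ne\td$.

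\begin{proposition}
\label{prop:cons}
Assume Conditions~\ref{cond:def} and~\ref{cond:wald}, and let
$\td\in\Theta_*\setminus\cN_\infty$ be identifiable. Then, for every $\eps>0$,
\[
 \sup_{\norm{\theta-\td}\ge\eps}\Lambda_n(\theta)\to-\infty
 \quad\text{in probability}.
\]
In particular, $\Lambda_n$ attains its supremum over $\Theta$ with probability
tending to one, and every unrestricted MLE is consistent.
\end{proposition}

\section{Asymptotic Normality}
\label{sec:norm}

\subsection{Efficiency of the MLE}

Let $\cN$ be the union of $\cN_\infty$ and the set of $\theta\in\Theta_*$ at which
\eqref{eq:udqm} fails. We can now state the main result.

\begin{theorem}
\label{thm:main}
Assume Conditions~\ref{cond:def} and~\ref{cond:int}. Then $\cN$ is a Lebesgue null
set, and the following hold for every $\td\in\Theta_*\setminus\cN$.
\begin{enumerate}[label=(\roman*)]
\item The score has mean zero and, for every $M>0$,
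\[
 \sup_{\norm t\le M}\Bigl|\Lambda_n(\td+t/\sqrt n)-t^\tr\Delta_n
 +\tfrac12t^\tr\cI_\td t\Bigr|=o_{\pr}(1).
\]
\item Every consistent MLE $\hat\theta_n$ over a neighborhood of $\td$ satisfies
\begin{equation}
\label{eq:eff}
 \sqrt n(\hat\theta_n-\td)=\cI_\td^{-1}\Delta_n+o_{\pr}(1)
 \dto\operatorname N(0,\cI_\td^{-1}),
 \qquad 2\Lambda_n(\hat\theta_n)\dto\chi^2_d .
\end{equation}
\item If $\td$ is identifiable and Condition~\ref{cond:wald} holds, then the
likelihood has a global maximizer with probability tending to one, and every
unrestricted MLE satisfies \eqref{eq:eff}.
\end{enumerate}
\end{theorem}

Parts~(i) and~(ii) apply to all models of Proposition~\ref{prop:stable}, for
instance to finite mixtures of GEV regressions. Such likelihoods may be unbounded
on $\Theta$. However, Condition~\ref{cond:int}(b) implies
Condition~\ref{cond:wald} with $k=1$ on every open definable set with compact
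closure in $\Theta$, so that part~(iii) applies to the restricted model.

Symmetries reduce the exceptional set. Call a $C^1$ diffeomorphism $\gamma$ of
$\Theta$ a \emph{symmetry} if there are a bimeasurable bijection $T$ of $\cZ$ and
a measurable function $w>0$ such that $\int\psi\,d\nu=\int(\psi\circ T)\,w\,d\nu$
for all measurable $\psi\ge0$ and $f_{\gamma(\theta)}(Tz)\,w(z)=f_\theta(z)$ for
all $\theta$ and $z$.

\begin{lemma}[Invariance]
\label{lem:inv}
Under Condition~\ref{cond:def}, the sets $\cN_\infty$ and $\cN$ are invariant
under every symmetry. In particular, if the symmetries act transitively on
$\Theta$, each of the two sets is empty as soon as it is null.
\end{lemma}

\subsection{Regression Models for Extremes}

Unbounded covariates can be handled as well. Let $X$ take values in $\R^p$, and
let $Y=\exp(\beta^\tr X)\,W$ with $\beta\in\R^p$ and $W$ independent of $X$.

\begin{corollary}
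\label{cor:evt}
Assume that $\ex\norm X^2<\infty$ and that $\ex[XX^\tr]$ is nonsingular.
\begin{enumerate}[label=(\roman*)]
\item Let $W$ be GP with unit scale and shape $\xi$, and let
$(\xi,\beta)\in\Theta=(-1/2,\infty)\times\R^p$. For almost every $\xi_\dagger$ and
every $\beta_\dagger$, the unrestricted MLE satisfies \eqref{eq:eff}, with
\[
 \cI_{(\xi,\beta)}=\frac1{(1+\xi)(1+2\xi)}
 \begin{pmatrix}2&\ex[X]^\tr\\ \ex[X]&(1+\xi)\ex[XX^\tr]\end{pmatrix}.
\]
\item Let $W$ be Fr\'echet with unit scale and shape $\alpha$, and let
$(\alpha,\beta)\in\Theta=(0,\infty)\times\R^p$. For every true parameter, the
unrestricted MLE satisfies \eqref{eq:eff}.
\end{enumerate}
\end{corollary}

Second moments are necessary for the information to be finite. Part~(i) concerns a
family with moving support. Part~(ii) removes the moment generating function from
Theorem~5.1 in \citet{RS}. Since the Fr\'echet log-likelihood is concave after a
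reparametrization, that part is also within reach of convexity arguments
\citep{HP}.

\subsection{The Role of the Conditions}

The exceptional set can be nonempty. For a normal distribution with unit variance
and mean $\max(\theta,2\theta)$, all conditions hold, but the MLE is not
asymptotically normal at $\td=0$.

Definability cannot be dropped from Theorem~\ref{thm:udqm}. There are continuous
functions $\psi$ on $\R^2$ with locally square-integrable weak gradient that are
differentiable almost nowhere \citep{Serrin}. The normal family on $\R^3$ with
identity covariance and mean $(\theta,\psi(\theta))$ satisfies
Condition~\ref{cond:int}, the information being computed from the weak gradient.
Yet it is differentiable in quadratic mean almost nowhere.

Finally, one might hope to replace Condition~\ref{cond:int}(b) by Wald's
condition. For positive densities, the former says that the local supremum of the
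likelihood ratio is integrable, whereas the latter concerns only the logarithm of
such a supremum. But even moments of all orders less than one are not enough.

\begin{proposition}[Sharpness of the envelope condition]
\label{prop:sharp}
There is a model with positive densities and $\Theta_*=\Theta=\R^2$ that satisfies
Conditions~\ref{cond:def} and~\ref{cond:int}(a) and has the following properties
at every $\td$. The parameter is identifiable, Condition~\ref{cond:wald} holds with
$k=1$, and for every ball $U$,
\[
 \pr\Bigl[\sup_{\theta\in U}f_\theta(Z_1)/f_\td(Z_1)>t\Bigr]=O(1/t),
 \qquad t\to\infty .
\]
Every unrestricted MLE is consistent, but $\sqrt n(\hat\theta_n-\td)$ does not
converge in distribution to $\operatorname N(0,\cI_\td^{-1})$.
\end{proposition}

\section{Conclusion}
\label{sec:concl}

For continuous definable models, the efficiency of consistent maximum likelihood
estimators at almost every parameter follows from the finiteness of two integrals.
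Identifiability and an integrable supremum for one block of observations extend
the result to the full parameter space. Neither bounds on higher derivatives nor
an analysis of the boundary is needed.

The result has limits. In the absence of symmetries it does not say which
parameters are exceptional. It therefore does not by itself calibrate a test of a
prescribed value such as $\xi=0$. The observations are independent and identically
distributed, and the model is correctly specified, so that the
domain-of-attraction setting is not covered. Nor are models with infinite
information, such as the GEV family with shape at most $-1/2$.
Theorem~\ref{thm:osc} involves only the first moment of the gradient and may be of
use in that case too.

\appendix

\section{Proofs for Section~\ref{sec:model}}

We first record the facts on definable sets that are used in all appendices.
Facts (F1)--(F3) can be found in \citet[Chapters~1, 3, 4 and~7]{vdD}. A
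\emph{definable family} is the family of fibers of a definable set.

\begin{enumerate}[label=(F\arabic*)]
\item Sets described by first-order formulas in definable sets are definable. This
covers closures, suprema, derivatives and the set $D$. Definable sets are Borel.
\item A definable function on an open subset of $\R^d$ is $C^1$ outside a
relatively closed definable null set. On an interval, it is $C^1$ and monotone on
each piece of a finite partition into points and open intervals. A continuous
definable function is therefore absolutely continuous on compact segments.
\item A countable definable set is finite. A definable subset of $\R^d$ has
dimension less than $d$ if and only if its interior is empty, and it is then
null. Definable maps do not increase dimension, and those with finite fibers
preserve it. For a nonempty definable set $A$, we have
$\dim(\overline A\setminus A)<\dim A$.
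\item A definable family of sets is a Vapnik--Chervonenkis (VC) class
\citep{Laskowski}. A definable family of functions is therefore VC-subgraph.
\item For a definable family of sets $A_z\subseteq(0,1)^d$, there is an integer
$N$ such that each nonempty $A_z$ is the union of the images of at most $N$ maps
$(0,1)^{\dim A_z}\to A_z$ of class $C^1$ whose partial derivatives are bounded by
one \citep[Corollary~5.2]{PW}. In dimension zero, this means that $A_z$ has at most
$N$ points.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Condition~\ref{cond:def} is clear. Let $Q\subseteq\Theta$ be a closed cube. The set
$\eta_j(\cX\times Q)$ is compact, so finitely many local envelopes of $g_j$ cover
it. This gives Condition~\ref{cond:int}(b).

Next, fix a closed cube in $H_j$. By (F2), Fubini's theorem and the
Cauchy--Schwarz inequality, the bound on the information gives
\[
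 \int\Bigl(\sqrt{g_j(y\mid\eta)}-\sqrt{g_j(y\mid\eta')}\Bigr)^2\mu(dy)
 \le C\norm{\eta-\eta'}^2
\]
for $\eta,\eta'$ in the cube on almost every line parallel to an axis. Continuity
and Fatou's lemma extend this to all such lines. Hence
$\eta\mapsto\sqrt{g_j(\cdot\mid\eta)}\in L_2(\mu)$ is locally Lipschitz, and so
Lipschitz on compact sets. The functions $\sqrt{\pi_j}$ and $\eta_j$ are Lipschitz
on $\cX\times Q$. Since
$\{(\sum_ja_j)^{1/2}-(\sum_jb_j)^{1/2}\}^2\le\sum_j(\sqrt{a_j}-\sqrt{b_j})^2$ for
$a_j,b_j\ge0$, we obtain
$\norm{s(\theta,\cdot)-s(\theta',\cdot)}_2\le C\norm{\theta-\theta'}$ on $Q$. By
Fatou's lemma, $\cI_\theta$ is bounded on the interior of $Q$.
\end{proof}

\section{Proofs for Section~\ref{sec:osc}}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
We omit $z$ from the notation where possible.

\emph{Step 1: the set $\Sigma$.} For $a<b$, an \emph{$(a,b)$-plane} is a subset of
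$(0,1)^d$ obtained by fixing all coordinates other than $x_a$ and $x_b$. Order the
points of such a plane by the lexicographic order of the triples
$(u(x),x_a,x_b)$. This is a total order. Call a point a \emph{peak} of the plane if
it is the largest point of one of its neighborhoods in that plane. Let $\Sigma$ be
the set of all peaks, for all $a<b$ and all $(a,b)$-planes, together with the peaks
defined in the same way from $-u$. If $d=1$, there are no planes and
$\Sigma=\emptyset$. By (F1), the sets $\Sigma_z$ form a definable family.

Every peak is the largest point of a square with rational $(a,b)$-coordinates at
its corners, and a square has at most one largest point. A plane thus has
countably many peaks, and by (F3) finitely many. On the set of peaks of all
$(a,b)$-planes, the projection onto the other $d-2$ coordinates therefore has finite
fibers. Hence $\dim\Sigma\le d-2$.

\emph{Step 2: proof of part~(ii).} Let $\Sigma_z$ be nonempty, of dimension
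$e\le d-2$, and take the maps of (F5). They are $d$-Lipschitz for the maximum norm.
Each $x_i$ lies in the image of one of them, and under that map the preimage of
$Q(x_i,\delta_i)$ has $e$-dimensional measure at least $(\delta_i/d)^e$. Preimages
of disjoint cubes under the same map are disjoint. Thus
\[
 \sum_i\delta_i^{d-2}\le\sum_i\delta_i^e\le Nd^e\le Nd^d .
\]
For $e=0$, this is the bound on the number of points.

\emph{Step 3: a maximum principle in planes.} From now on, let
$B=Q(x,d\delta)\subseteq(0,1)^d\setminus\Sigma$. Fix $y\in Q(x,\delta)$ and put
$A=\{v\in B:u(v)\ge u(y)\}$. For a set $J$ of coordinates, let $\pi_J$ be the
projection onto these coordinates.

Let $P\subseteq B$ be a closed square in an $(a,b)$-plane, with center $v\in A$
and half-side $\delta$. We claim that
\begin{equation}
\label{eq:plane}
 \leb_1\bigl(\pi_{\{a\}}(A\cap P)\bigr)+\leb_1\bigl(\pi_{\{b\}}(A\cap P)\bigr)
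 \ge\delta .
\end{equation}
For $r\in(0,\delta]$, the concentric closed square of half-side $r$ has a largest
point $v'$ in the order of Step~1, by continuity and compactness. This point is not
a peak, so it lies on the boundary of that square. Moreover $u(v')\ge u(v)$, so
that $v'\in A\cap P$. Thus every $r\in(0,\delta]$ equals $|v'_a-v_a|$ or
$|v'_b-v_b|$ for some $v'\in A\cap P$. This proves \eqref{eq:plane}.

\emph{Step 4: the set $A$ has a large projection.} Put $A_j=A\cap Q(y,j\delta)$
for $j=0,\ldots,d-1$. These sets are compact, and $Q(y,j\delta)\subseteq B$. We
show by induction that there is a set $J$ of $j$ coordinates with
\begin{equation}
\label{eq:proj}
 \leb_j\bigl(\pi_J(A_j)\bigr)\ge(\delta/2)^j .
\end{equation}
For $j=0$, this says that $A_0=\{y\}$ is nonempty. Suppose that it holds for some
$j\le d-2$, and choose $a<b$ outside $J$. Given $\bar v\in\pi_J(A_j)$, pick
$v\in A_j$ with $\pi_J(v)=\bar v$. The square $P$ with center $v$ lies in
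$Q(y,(j+1)\delta)$, and $\pi_J=\bar v$ on $P$. By \eqref{eq:plane}, the fibers over
$\bar v$ of $\pi_{J\cup\{a\}}(A_{j+1})$ and $\pi_{J\cup\{b\}}(A_{j+1})$ have total
length at least $\delta$. Integrating over $\bar v$, we find that the measures of
these two compact sets add up to at least $\delta(\delta/2)^j$. One of them
therefore satisfies \eqref{eq:proj} with $j+1$ in place of $j$.

\emph{Step 5: proof of part~(i).} We may assume that $\norm{\nabla u}$ is
integrable on $B$. By (F2), $u$ then belongs to the Sobolev space $W^{1,1}$ of the
interior of $B$. Take $J$ from \eqref{eq:proj} with $j=d-1$, and let $c$ be the
remaining coordinate. The cylinder $B'=\{v\in B:\pi_J(v)\in\pi_J(A)\}$ has volume at
least $(4d)^{1-d}\leb_d(B)$. For $v\in B'$, the segment $L_v$ through $v$ that
crosses $B$ in direction $c$ meets $A$. By (F2),
\[
 u(y)\le u(v)+\int_{L_v}|\partial_cu| .
\]
Subtract $\bar u=\avg_Bu$ and average over $v\in B'$. The segments have length
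$2d\delta$, so that
\[
 u(y)-\bar u\le(4d)^{d-1}\Bigl(\avg_B|u-\bar u|+2d\delta\avg_B\norm{\nabla u}\Bigr)
 \le C\delta\avg_B\norm{\nabla u},
\]
by the $L_1$ Poincar\'e inequality on a cube. The same argument applies to $-u$.
As $y\in Q(x,\delta)$ was arbitrary, part~(i) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:udqm}]
The set $\Theta$ is covered by the interiors of countably many closed cubes on
which both integrals in Condition~\ref{cond:int} are finite. It suffices to treat
one of them, which after rescaling is $[0,1]^d$. Let $\Sigma_z$ be given by
Theorem~\ref{thm:osc} for $u=s$. Define
\[
 \omega(\delta,z)=\sup\{|s(\theta,z)-s(\theta',z)|:
 \theta,\theta'\in[0,1]^d,\ \norm{\theta-\theta'}\le\delta\}.
\]
We have $\omega(\delta,z)^2\le\sup_{\theta\in[0,1]^d}f_\theta(z)$. Uniform
continuity, Condition~\ref{cond:int}(b) and dominated convergence yield
\begin{equation}
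\label{eq:omega}
 \norm{\omega(\delta,\cdot)}_2\to0,\qquad\delta\downarrow0 .
\end{equation}

\emph{Step 1: cubes that meet $\Sigma_z$.} Put
\[
 T(\theta,\delta)=\int\omega(\delta,z)^2\,
 \ind\{Q(\theta,d\delta)\cap\Sigma_z\ne\emptyset\}\,\nu(dz).
\]
We claim that $T(\theta,\delta)=o(\delta^2)$ for almost every $\theta\in(0,1)^d$.
Fix $\lambda>0$ and let $E$ be the set of $\theta$ with
$\limsup_{\delta\downarrow0}\delta^{-2}T(\theta,\delta)>\lambda$. Let
$\eta\in(0,1)$. For each $\theta\in E$, choose $\delta_\theta<\eta$ with
$T(\theta,\delta_\theta)>\lambda\delta_\theta^2$. By Vitali's covering lemma, the
cubes $Q(\theta,(d+1)\delta_\theta)$ have a countable disjoint subfamily
$Q(\theta_i,(d+1)\delta_i)$ whose fivefold enlargements cover $E$. The outer measure
of $E$ is thus at most $C\sum_i\delta_i^d$, and
\[
 \sum_i\delta_i^d\le\frac1\lambda\sum_i\delta_i^{d-2}T(\theta_i,\delta_i)
 \le\frac1\lambda\int\omega(\eta,z)^2\sum_i\delta_i^{d-2}
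 \ind\{Q(\theta_i,d\delta_i)\cap\Sigma_z\ne\emptyset\}\,\nu(dz).
\]
Fix $z$. For each $i$ that contributes to the inner sum, choose
$x_i\in Q(\theta_i,d\delta_i)\cap\Sigma_z$. The cubes
$Q(x_i,\delta_i)\subseteq Q(\theta_i,(d+1)\delta_i)$ are disjoint, so the inner sum
is at most $C$ by Theorem~\ref{thm:osc}(ii). The outer measure of $E$ is therefore
at most $C\lambda^{-1}\norm{\omega(\eta,\cdot)}_2^2$. Letting $\eta\downarrow0$ and
using \eqref{eq:omega}, we see that $E$ is null. The claim follows on letting
$\lambda\downarrow0$ along a sequence.

\emph{Step 2: Lebesgue points of the gradient.} By Condition~\ref{cond:int}(a),
the map $\theta\mapsto\nabla s(\theta,\cdot)$ is square integrable on $[0,1]^d$,
with values in the separable Hilbert space $L_2(\nu;\R^d)$. Apply Lebesgue's
differentiation theorem to $\theta\mapsto\norm{\nabla s(\theta,\cdot)-v}_2^2$ for
all $v$ in a countable dense set. It follows that, for almost every $\theta$,
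\[
 V(\theta,\delta):=\avg_{\theta'\in Q(\theta,d\delta)}
 \norm{\nabla s(\theta',\cdot)-\nabla s(\theta,\cdot)}_2^2\to0,
 \qquad\delta\downarrow0 .
\]

\emph{Step 3: conclusion.} Fix $\theta\in(0,1)^d$ with finite $\cI_\theta$ at which
\eqref{eq:D} and the conclusions of Steps~1 and~2 hold. Write
\begin{equation}
\label{eq:R}
 R_\delta(z)=\sup_{\norm h\le\delta}
 |s(\theta+h,z)-s(\theta,z)-h^\tr\nabla s(\theta,z)| .
\end{equation}
By \eqref{eq:D}, we have $R_\delta/\delta\to0$ $\nu$-almost everywhere. Let $\delta$
be so small that $Q(\theta,d\delta)\subseteq(0,1)^d$. Bound
$|s(\theta+h,z)-s(\theta,z)|$ by Theorem~\ref{thm:osc}(i) if this cube misses
$\Sigma_z$, and by $\omega(\delta,z)$ otherwise. With Jensen's inequality, we obtain
\[
 \delta^{-2}R_\delta(z)^2\le C\norm{\nabla s(\theta,z)}^2+e_\delta(z),
\]
where $e_\delta\ge0$ and
$\int e_\delta\,d\nu\le CV(\theta,\delta)+C\delta^{-2}T(\theta,\delta)\to0$. Hence
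\[
 \delta^{-2}\int R_\delta^2\,d\nu
 \le\int\min\bigl(\delta^{-2}R_\delta^2,\,C\norm{\nabla s(\theta,\cdot)}^2\bigr)\,d\nu
 +\int e_\delta\,d\nu\to0
\]
by dominated convergence. This is \eqref{eq:udqm}.
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
By Scheff\'e's lemma, $\theta\mapsto f_\theta\in L_1(\nu)$ is continuous. A diagonal
argument then shows that $\cN_\infty$ is relatively closed in the Borel set
$\Theta_*$, so it is measurable. Let $\zeta=(\zeta_1,\zeta_2,\ldots)$ be an iid
sequence from a probability measure equivalent to $\nu$, and put
\[
 F_k(\theta)=\bigl(s(\theta,\zeta_1),\ldots,s(\theta,\zeta_k)\bigr).
\]

\emph{Step 1: a null set for each $\zeta$.} Let
$\tau(\theta)=\theta/(1+\norm\theta^2)^{1/2}$ and
$\Gamma_k=\{(\tau(\theta),F_k(\theta)):\theta\in\Theta\}$. Let $L_k$ be the
projection of $\overline\Gamma_k\setminus\Gamma_k$ onto $\R^k$. By (F3),
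$\dim\Gamma_k=d$ and $\dim L_k<d$. Let $E_k(\zeta)$ be the set of $\theta$ such that
$F_k$ is $C^1$ near $\theta$, its derivative at $\theta$ has rank $d$, and
$F_k(\theta)\in L_k$. This set has empty interior, for otherwise $F_k$ would map
some ball injectively into $L_k$. Being definable, it is null. The relation
$\theta\in E_k(\zeta)$ is definable in $(\theta,\zeta_1,\ldots,\zeta_k)$, and hence
Borel. By Fubini's theorem,
\begin{equation}
\label{eq:fub}
 \pr\Bigl[\theta\in\bigcup_kE_k(\zeta)\Bigr]=0\qquad\text{for almost every }\theta .
\end{equation}

\emph{Step 2: on $\cN_\infty$, the probability is one.} Let $\theta\in\cN_\infty$,
with escaping sequence $(\theta_j)$. After passing to a subsequence,
$f_{\theta_j}\to f_\theta$ $\nu$-almost everywhere, and $\tau(\theta_j)$ converges to
a point outside $\tau(\Theta)$. Almost surely, therefore,
$F_k(\theta)=\lim_jF_k(\theta_j)\in L_k$ for all $k$. By \eqref{eq:D}, every $F_k$ is
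almost surely $C^1$ near $\theta$. Since $\cI_\theta$ is nonsingular, the law of the
iid vectors $\nabla s(\theta,\zeta_i)$ is not concentrated on a proper subspace, so
these vectors almost surely span $\R^d$. Thus, almost surely,
$\theta\in E_k(\zeta)$ for all large $k$. By \eqref{eq:fub}, $\cN_\infty$ is null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
First,
\begin{equation}
\label{eq:sep}
 \inf_{\norm{\theta-\td}\ge\eps}\norm{f_\theta-f_\td}_1>0 .
\end{equation}
Otherwise there is a sequence along which the distance tends to zero. It cannot be
escaping, since $\td\notin\cN_\infty$. It thus has a limit point $\theta\ne\td$ in
$\Theta$, which contradicts identifiability by Scheff\'e's lemma.

We now average the density with the true one, as in \citet{vdG}. With $k$ from
Condition~\ref{cond:wald}, put
\[
 r_\theta(z_1,\ldots,z_k)=\prod_{i=1}^k\frac{f_\theta(z_i)}{f_\td(z_i)},
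 \qquad g_\theta=\ln\frac{1+r_\theta}2,
 \qquad G=\sup_{\theta\in\Theta}\ln r_\theta .
\]
Then $\ln r_\theta\le2g_\theta$ and $-\ln2\le g_\theta\le G$, where $G$ is
integrable. The class $\{g_\theta\}$ is a monotone transform of a definable family,
so it is VC-subgraph by (F4). It is pointwise measurable by continuity. Hence it is
a Glivenko--Cantelli class \citep[Theorems~2.4.3 and~2.6.7]{vdVW}. The number
$-\ex g_\theta$ is the Kullback--Leibler divergence from $f_\td^{\otimes k}$ to
$(f_\td^{\otimes k}+f_\theta^{\otimes k})/2$. By Pinsker's inequality,
$\ex g_\theta\le-\norm{f_\theta-f_\td}_1^2/8$.

For $n\ge k$, consider the $n$ blocks $(Z_i,\ldots,Z_{i+k-1})$, with indices modulo
$n$. The sum of $\ln r_\theta$ over these blocks is $k\Lambda_n(\theta)$. Each of the
$k-1$ blocks that wrap around contributes at most a variable distributed as $G$. The
other blocks form $k$ iid sequences, according to the value of $i$ modulo $k$.
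Uniformly in $\theta$, therefore,
\[
 k\Lambda_n(\theta)\le-\tfrac14(n-k+1)\norm{f_\theta-f_\td}_1^2+o_{\pr}(n).
\]
Together with \eqref{eq:sep}, this proves the first statement. The others follow
from $\Lambda_n(\td)=0$ and the continuity of the likelihood on a closed ball around
$\td$.
\end{proof}

\section{Proofs for Section~\ref{sec:norm}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\cN$ is null by Theorem~\ref{thm:udqm} and Lemma~\ref{lem:escape}. Fix
$\td\in\Theta_*\setminus\cN$. Abbreviate $s_h=s(\td+h,\cdot)$,
$\dot\ell=\dot\ell_\td$ and $\cI=\cI_\td$, and let $\Gn$ be the empirical process
of the sample. On $\{s_0>0\}$, define $W_h$ and $\rho_h$ by
\[
 W_h=s_h/s_0-1=\tfrac12h^\tr\dot\ell+\rho_h .
\]
With $R_\delta$ as in \eqref{eq:R} at $\theta=\td$, the class
$\{\rho_h:\norm h\le\delta\}$ has envelope $\bar\rho_\delta=R_\delta/s_0$. By
\eqref{eq:udqm}, we have $\ex\bar\rho_\delta^2=o(\delta^2)$.

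\emph{Step 1: mean and fluctuations.} Since $s_h$ and $s_0$ have unit norm,
\eqref{eq:udqm} gives
\begin{equation}
\label{eq:mean}
 -2\ex W_h=\norm{s_h-s_0}_2^2=\tfrac14h^\tr\cI h+o(\norm h^2).
\end{equation}
As $\ex\rho_h=o(\norm h)$, it follows that $\ex\dot\ell=0$. Consequently,
\begin{equation}
\label{eq:sumW}
 2\sum_{i=1}^nW_h(Z_i)=\sqrt n\,h^\tr\Delta_n+2\sqrt n\,\Gn\rho_h
 -n\norm{s_h-s_0}_2^2 .
\end{equation}
The functions $\rho_h$ form a definable family and are continuous in $h$. By (F4),
the classes $\{\rho_h:\norm h\le\delta\}$ have VC indices bounded uniformly in
$\delta$. Theorems~2.6.7 and~2.14.1 in \citet{vdVW} yield
\begin{equation}
\label{eq:max}
 \ex\sup_{\norm h\le\delta}|\Gn\rho_h|\le C(\ex\bar\rho_\delta^2)^{1/2}=o(\delta),
 \qquad\delta\downarrow0,
\end{equation}
uniformly in $n$.

\emph{Step 2: proof of part~(i).} Let $h=t/\sqrt n$. All remainders in this step are
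uniform in $\norm t\le M$. By \eqref{eq:mean}--\eqref{eq:max},
\[
 2\sum_iW_h(Z_i)=t^\tr\Delta_n-\tfrac14t^\tr\cI t+o_{\pr}(1).
\]
The expectation of $\sum_i\bar\rho_{M/\sqrt n}(Z_i)^2$ tends to zero. Further,
$\max_i\norm{\dot\ell(Z_i)}=o_{\pr}(\sqrt n)$, because the score is square
integrable. With the law of large numbers, we find
\[
 \max_i|W_h(Z_i)|=o_{\pr}(1),\qquad
 \sum_iW_h(Z_i)^2=\tfrac14t^\tr\cI t+o_{\pr}(1).
\]
Now $\Lambda_n(\td+h)=2\sum_i\ln\{1+W_h(Z_i)\}$, and
$2\ln(1+w)=2w-w^2+O(|w|^3)$ as $w\to0$. Part~(i) follows.

\emph{Step 3: the rate.} Choose $c,\delta_0>0$ such that
$\norm{s_h-s_0}_2^2\ge c\norm h^2$ for $\norm h\le2\delta_0$ and such that the
left-hand side of \eqref{eq:max} is at most $\delta$ for $\delta\le2\delta_0$. Since
$\ln(1+w)\le w$, the right-hand side of \eqref{eq:sumW} is an upper bound for
$\Lambda_n(\td+h)$. Consider a shell $2^{j-1}<\sqrt n\norm h\le2^j$ with
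$2^{j-1}\le\delta_0\sqrt n$. On it, the last term of \eqref{eq:sumW} is at most
$-c4^{j-1}$. The supremum of the absolute value of the other two terms has
expectation at most $C2^j$. By Markov's inequality, for all large $j_0$ and all $n$,
\[
 \pr\Bigl[\sup_{2^{j_0}/\sqrt n<\norm h\le\delta_0}\Lambda_n(\td+h)\ge-1\Bigr]
 \le\sum_{j>j_0}\frac{C2^j}{c4^{j-1}-1}\le C2^{-j_0}.
\]
An estimator as in part~(ii) satisfies $\norm{\hat\theta_n-\td}\le\delta_0$ and
$\Lambda_n(\hat\theta_n)\ge-1$ with probability tending to one. Hence
$\hat t_n=\sqrt n(\hat\theta_n-\td)=O_{\pr}(1)$.

\emph{Step 4: proof of parts~(ii) and~(iii).} Put $t_n=\cI^{-1}\Delta_n$, which is
$O_{\pr}(1)$ as well. By the definition of an MLE and by part~(i),
\[
 -o_{\pr}(1)\le\Lambda_n(\hat\theta_n)-\Lambda_n(\td+t_n/\sqrt n)
 =-\tfrac12(\hat t_n-t_n)^\tr\cI(\hat t_n-t_n)+o_{\pr}(1).
\]
Thus $\hat t_n=t_n+o_{\pr}(1)$ and
$2\Lambda_n(\hat\theta_n)=\Delta_n^\tr\cI^{-1}\Delta_n+o_{\pr}(1)$. The central limit
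theorem gives \eqref{eq:eff}. Part~(iii) follows from part~(ii) and
Proposition~\ref{prop:cons}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
A symmetry preserves $L_1$ distances between densities and maps escaping sequences to
escaping sequences. Moreover, $s(\gamma(\theta),Tz)\sqrt{w(z)}=s(\theta,z)$. By the
chain rule, $\Theta_*$ is invariant, and hence so is $\cN_\infty$.

Let $\theta\in\Theta_*$, and write $R_\delta^\theta$ for the remainder in
\eqref{eq:R}. A first-order expansion of $\gamma^{-1}$ at $\gamma(\theta)$ gives
\[
 R_\delta^{\gamma(\theta)}(Tz)\sqrt{w(z)}
 \le R_{C\delta}^{\theta}(z)+o(\delta)\norm{\nabla s(\theta,z)},
\]
where the term $o(\delta)$ does not depend on $z$. Squaring and integrating shows that
\eqref{eq:udqm} at $\theta$ implies \eqref{eq:udqm} at $\gamma(\theta)$. Since
$\gamma^{-1}$ is a symmetry too, $\cN$ is invariant. Under a transitive action, a
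nonempty invariant set is all of $\Theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:evt}]
Take $\mu(dy)=dy/y$ on $(0,\infty)$. In both models,
$f_\theta(x,y)=q(y\exp(-\beta^\tr x))$, where $q(w)=wg(w)$ and $g$ is the Lebesgue
density of $W$. Condition~\ref{cond:def} holds, and \eqref{eq:D} holds at every
$\theta$. Every parameter is identifiable, because shape and scale are identifiable in
both families and $\ex[XX^\tr]$ is nonsingular.

\emph{The envelope.} For shapes in a compact set, there is $a>0$ such that
$q(w)\le C\exp(-a|\ln w|)$. In the Fr\'echet case this follows from
$q(w)=\alpha\exp(t-e^t)$ with $t=-\alpha\ln w$, and $t-e^t\le-|t|$. In the GP case, $g$
is nonincreasing and at most one. Hence $q(w)\le w$, and
$q(w)\le2\pr[W>w/2]\le2(1+bw/2)^{-1/b}$ for any $b>0$ with $b\ge\xi$. The supremum of
$f_\theta(x,y)$ over such shapes and over $\norm{\beta-\beta_0}\le1$ is thus at most
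\[
 C\exp\bigl\{-a\bigl(|\ln y-\beta_0^\tr x|-\norm x\bigr)_+\bigr\}.
\]
Its $\mu$-integral is $2C(\norm x+1/a)$, which gives Condition~\ref{cond:int}(b).

\emph{Part~(i).} The information of the GP family for the shape and the log-scale is
the positive definite matrix
\[
 \frac1{(1+\xi)(1+2\xi)}\begin{pmatrix}2&1\\1&1+\xi\end{pmatrix}
\]
\citep{Smith1987}. The chain rule gives the stated $\cI_\theta$, which is continuous
and nonsingular. Since $g$ is nonincreasing, $q\le1$. Hence
$\sup_\Theta\Lambda_1\le-\ln q(W)$ at the true shape, and the right-hand side has the
finite expectation $1+\xi_\dagger-\ex\ln W$. Theorem~\ref{thm:main}(iii) therefore
applies. Translations of $\beta$ are symmetries, so by Lemma~\ref{lem:inv} the set
$\cN$ is the product of a null set of shapes with $\R^p$.

\emph{Part~(ii).} Under our moment assumptions, the information is finite,
nonsingular and continuous in the parameter \citep[Lemma~D.1]{RS}. By Lemma~4.4 in the
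same paper, $\sup_\theta\sum_{i=1}^{p+1}\ln f_\theta(Z_i)$ has an integrable positive
part, for any covariate distribution. As $\ln f_\td(Z_1)=\ln q(W)$ is integrable,
Condition~\ref{cond:wald} holds with $k=p+1$. For $b\in\R^p$ and $c>0$, the map
$(x,y)\mapsto(x,e^{b^\tr x}y^c)$ induces the symmetry
$(\alpha,\beta)\mapsto(\alpha/c,b+c\beta)$. These symmetries act transitively, so
$\cN=\emptyset$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Step 1: the model.} For $\rho\in(0,1)$ and $y\in\R^2$, put
\[
 \psi_\rho(y)=\min\Bigl\{1,\frac{(\ln(\rho/\norm y))_+}{\ln(1/\rho)}\Bigr\},
 \qquad\psi_\rho(0)=1 .
\]
This continuous bump vanishes for $\norm y\ge\rho$ and equals one for
$\norm y\le\rho^2$. As $\rho\downarrow0$,
\begin{equation}
\label{eq:bump}
 \int\psi_\rho^2\,dy\le\pi\rho^2\to0,\qquad
 \int\norm{\nabla\psi_\rho}^2\,dy=\frac{2\pi}{\ln(1/\rho)}\to0 .
\end{equation}
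Set $M=50$, $B=M^2+20M+1$, $K=2e^{B+1}$ and $a_j=2^{j/2}/10$. Let the covariate $J$
satisfy $\pr[J=j]=2^{-j}$ for $j\ge1$. Given $J=j$, let $Y$ have density
\[
 c_j\,\varphi(y-\theta)\,b_j(y-\theta)^2,\qquad
 b_j=1+a_j\psi_{\rho_j}+Ka_j\psi_{\rho_j'} .
\]
Here $\varphi$ is the standard normal density on $\R^2$ and $c_j$ is a normalizing
constant. The radii $1>\rho_1>\rho_1'>\rho_2>\cdots$ are chosen successively below.

By \eqref{eq:bump}, we may take them so small that each conditional density, with or
without its second bump, has a normalizing constant in $[1/2,1]$ and an information
matrix with eigenvalues in $[1/2,2]$. Then $\cI_\theta$ is constant with eigenvalues in
$[1/2,2]$, and $\Theta_*=\R^2$. If the covariate is recorded as the vector of the
normalizing constant, the two amplitudes and the two radii, the model satisfies
Condition~\ref{cond:def}. Translations are symmetries, so we may take $\td=0$.

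\emph{Step 2: envelope and consistency.} We have
$f_\theta/f_0\le C2^J\exp(\theta^\tr Y-\norm\theta^2/2)$. Outside the unit disc, the
conditional density of $Y$ is at most $\varphi$. Hence
$\sup_\theta\Lambda_1\le C+J\ln2+\norm Y^2/2$ is integrable. For every $R>0$, the
expectation $\ex[e^{2R\norm Y}\mid J=j]$ is bounded in $j$, so that
\[
 \pr\Bigl[\sup_{\norm\theta\le R}f_\theta/f_0>t\Bigr]
 \le\sum_j2^{-j}\min(1,C4^jt^{-2})=O(1/t).
\]
A location parameter is identifiable, and $\cN_\infty=\emptyset$ by
Lemmas~\ref{lem:escape} and~\ref{lem:inv}. By Proposition~\ref{prop:cons}, every
unrestricted MLE is consistent.

\emph{Step 3: choice of the radii.} Suppose that the radii up to and including $\rho_j$
have been chosen. Let $\cM_j$ be the normalized model in which all later bumps are
omitted, and let $\Lambda_n^{(j)}$ be its log-likelihood ratio. This model has finitely
many bumps, so it satisfies Conditions~\ref{cond:def} and~\ref{cond:int}. Its
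exceptional set is empty by Lemma~\ref{lem:inv}. Consider the events
\begin{align*}
 A_1&=\bigl\{|\Lambda_n^{(j)}(\theta)|\le B
        \text{ whenever }\norm\theta\le M/\sqrt n\bigr\},\\
 A_2&=\bigl\{\text{no }i\le n\text{ has }J_i\ge j
        \text{ and }\norm{Y_i}\le2/\sqrt n\bigr\},\\
 A_3&=\bigl\{\text{some }i\le n\text{ has }J_i=j
        \text{ and }\norm{Y_i}\le M/\sqrt n\bigr\}.
\end{align*}
We bound their probabilities under $\cM_j$ with true parameter zero.
\begin{itemize}
\item Since $\ex\norm{\Delta_n}^2\le4$, we have $\pr[\norm{\Delta_n}>20]\le0.01$. By
Theorem~\ref{thm:main}(i), $\pr[A_1]\ge0.98$ for large $n$.
\item The expected number of indices excluded by $A_2$ is at most
$2^{1-j}\{(1+a_j)^2+1\}$, which tends to $0.02$ as $j\to\infty$. Thus $\pr[A_2]\ge0.97$
for all $n$ and all $j\ge j_0$. We take $j_0$ so large that also $a_{j_0}\ge1$.
\item As $n\to\infty$, the expected number of indices required by $A_3$ tends to a limit
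that is at least $2^{-j}a_j^2M^2/4=6.25$. Thus $\pr[A_3]\ge0.99$ for large $n$.
\end{itemize}
For $j\ge j_0$, fix $n_j\ge j$ such that $A_1\cap A_2\cap A_3$ has probability at least
$0.94$ at $n=n_j$. We require all later radii to be less than $1/\sqrt{n_j}$. We also
require them to be so small that the later bumps together change the law of a sample of
size $n_j$ by at most $0.01$ in total variation. Allotting summable tolerances to the
bumps, we obtain finitely many upper bounds on each radius, so the construction can
proceed. In the final model, $A_1\cap A_2\cap A_3$ has probability at least $0.93$ at
$n=n_j$.

\emph{Step 4: the MLE avoids the true value.} Let $n=n_j$ and work on this event. Let
$b_l^{(j)}$ denote the function $b_l$ with the bumps absent from $\cM_j$ removed. Up to a
term free of $\theta$, the log-likelihood of the final model is
\[
 \Lambda_n^{(j)}(\theta)
 +2\sum_{i=1}^n\ln\frac{b_{J_i}(Y_i-\theta)}{b_{J_i}^{(j)}(Y_i-\theta)} .
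\]
Every summand is nonnegative. For $\norm\theta\le1/\sqrt n$, all summands vanish by $A_2$,
so the expression is at most $B$. At $\theta=Y_i$, with $i$ as in $A_3$, it is at least
\[
 -B+2\ln\Bigl(1+\frac{Ka_j}{1+a_j}\Bigr)\ge-B+2\ln(K/2)=B+2 .
\]
Therefore $\limsup_j\pr[\sqrt{n_j}\,\norm{\hat\theta_{n_j}}\le1]\le0.07$. On the other
hand, the eigenvalues of $\cI_0^{-1}$ are at most $2$, so that
$\operatorname N(0,\cI_0^{-1})$ gives the unit disc a probability of at least
$1-e^{-1/4}>0.2$. This completes the proof.
\end{proof}

\end{document}
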